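# Characterization of the Networks of Hyperbolic PDEs on which Delay-Robust Stability Implies Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the networks of linear hyperbolic Partial Differential Equations (PDEs) on which delay-robust stability is equivalent, for all real couplings, to dissipativity, that is, to the existence of a strict quadratic Lyapunov functional with diagonal weights. Delay-robust means that a fixed decay rate survives all uniformly small changes of the travel times along the edges, the couplings per unit length being fixed. Consider a strongly connected network without self-loops. The equivalence holds if and only if every subsystem has at most five components and every junction, with $p$ incoming components, $q$ outgoing components and $c$ branches, satisfies $\min(p,q)\le2$ or $p+q-c\le5$. Without in-domain couplings, the junction condition alone is necessary and sufficient. The size of the network plays no role. For chains of $2\times2$ systems, we deduce an exact test of delay-robust stability based on scalar Riccati equations.

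**Keywords.** Networked Systems, PDE, Delay Robustness, Dissipativity, Converse Lyapunov Theorem

## 1. Introduction

The stability of a network of hyperbolic PDEs is usually studied either through a time-delay representation or through a weighted energy [4]. For $n$ transport equations coupled by a real boundary matrix $K$, these approaches lead to the numbers
$$\hat\rho_0(K)=\max_{|z_1|=\dots=|z_n|=1}\rho\big(\operatorname{diag}(z)K\big),\qquad \hat\rho_2(K)=\inf_{D\succ0\text{ diagonal}}\|DKD^{-1}\|,$$
where $\rho$ is the spectral radius and $\|\cdot\|$ the Euclidean operator norm (we use the notation of [10]). By the Hale–Silkowski criterion [12], stability is robust to small changes of the delays exactly when $\hat\rho_0(K)<1$. The stronger condition $\hat\rho_2(K)<1$, called dissipativity, is a linear matrix inequality. It provides a Lyapunov functional that also handles nonlinear terms [9].

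Braun, Auriol and Brivadis [5] stabilize a chain of three $2\times2$ systems under the hypothesis that the chain is exponentially stable once its in-domain couplings are removed. They relate this hypothesis to delay robustness and state in passing that it makes the boundary couplings dissipative. The same hypothesis underlies their later work on general networks [6]. Their chain has six components, and this is precisely where the known implication stops. Coron, Bastin and d'Andréa-Novel, with Voisin, proved that $\hat\rho_0=\hat\rho_2$ for $n\le5$ and that equality can fail for every $n\ge6$ [9]. Troeng extended this to five full uncertainty blocks [16], and equality also holds for nonnegative matrices [8]. These results restrict the size or the signs of $K$ and do not use the network. With in-domain couplings, Bastin and Coron characterized the existence of diagonal weights for one $2\times2$ system by a Riccati equation [3]. Such weights give only sufficient conditions for stability at fixed velocities (see [1]), and we know of no stability property that has been shown to imply their existence.

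This paper asks on which networks delay-robust stability implies dissipativity. We give a complete answer for strongly connected networks without self-loops, with real couplings, and with or without in-domain terms. Robustness is understood with respect to travel times, at fixed couplings per unit length (Definition 2.1). The global bound $n\le5$ is replaced by one condition per junction and one per subsystem (Theorem 5.3). For $2\times2$ subsystems, the implication holds on every chain, on every graph of degree at most three, and on every tree of degree at most five. It fails, for suitable couplings, on two cycles sharing a vertex and on a chain of two $2+2$ systems. The threshold of [9] corresponds to star graphs.

Several ingredients come from earlier work. Semidefinite duality, the identification of real matrices of rank two with complex vectors, and counterexamples built from partial isometries of rank three appear in [16]. Our rank reduction adapts that of Barvinok and Pataki [2, 14]; see [13] for other rank bounds based on sparsity. Perturbations of distributed delays similar in spirit to ours are studied for difference equations in [7]. The new steps are a rank reduction that rescales whole branches of the network, the realization of a dual solution by oscillating velocities, and a counterexample on every network that violates the conditions.

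Section 2 states the problem and the two conditions. Section 3 represents a lack of dissipativity by a family of covariance matrices of low rank. Section 4 turns this family into a perturbation of the velocities. Section 5 builds the counterexamples and concludes the characterization. Section 6 returns to the chain of [5].

## 2. Problem formulation

### 2.1 System under consideration

Consider a finite graph with at least one edge. Its vertices $j$ are the *junctions*. Each edge $e$ is a copy of $[0,1]$ joining two distinct junctions, and parallel edges are allowed. The edge $e$ carries a subsystem with $n_e\ge1$ scalar *components* $w_a$, $a\in A_e$. We set $n=\sum_en_e$.

Component $a$ has a direction $\varepsilon_a=\pm1$. It travels from $x_a^-$ to $x_a^+$, where $(x_a^-,x_a^+)=(0,1)$ if $\varepsilon_a=1$ and $(1,0)$ otherwise. Let $I_j$ and $O_j$ be the sets of components arriving at $j$ and leaving $j$. Throughout, the directed graph whose arcs are the components is assumed strongly connected. If every edge carries both directions, this just means that the graph is connected.

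The system is
$$\Theta(x)\partial_tw+\mathcal E\,\partial_xw=M(x)w,\qquad w^-(t)=Kw^+(t),\tag{1}$$
where $\Theta=\operatorname{diag}(\theta_a)$, $\mathcal E=\operatorname{diag}(\varepsilon_a)$ and $w_a^\pm(t)=w_a(t,x_a^\pm)$. The in-domain coupling $M$ is block diagonal, with one real continuous block $M_e$ per edge. The matrix $K$ has a real block $S_j$ in position $O_j\times I_j$ for each junction and vanishes elsewhere.

The *profile* $\theta\in C^1([0,1],(0,\infty)^n)$ collects the inverse velocities. Its travel times are
$$T_a(x)=\int_0^x\theta_a(y)\,dy.$$
The operator $\mathcal A_\theta w=\Theta^{-1}(Mw-\mathcal Ew')$, with domain $\{w\in H^1:w^-=Kw^+\}$, generates a $C_0$-semigroup on $L^2$ [4, Appendix A] and has compact resolvent.

**Definition 2.1.** System (1) is *delay-robustly stable* at the profile $\theta^0$ if there exist $\delta,\omega>0$ with the following property. For every profile $\theta$ with $\|T-T^0\|_\infty\le\delta$, there is $R_\theta$ such that all solutions satisfy $\|w(t)\|_{L^2}\le R_\theta\mathrm e^{-\omega t}\|w(0)\|_{L^2}$ for $t\geq0$.

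In this definition $M$ and $K$ are fixed. The perturbation must be small in the travel times, but need not be pointwise small in the velocities. When $M=0$, only the total delays $T_a(1)$ matter, and the notion is the classical one (see Corollary 5.4).

For $h\in C^1([0,1],\mathbb R^n)$, let $H_e=\operatorname{diag}(h_a)_{a\in A_e}$ and
$$\begin{aligned}L_e(h)&=\operatorname{diag}(\varepsilon_ah_a')_{a\in A_e}+H_eM_e+M_e^\top H_e,\\ L_j(h)&=S_j^\top\operatorname{diag}\big(h_a(x_a^-)\big)_{a\in O_j}S_j-\operatorname{diag}\big(h_a(x_a^+)\big)_{a\in I_j}.\end{aligned}$$
Along classical solutions, the functional $V_h=\sum_a\int_0^1\theta_ah_aw_a^2$ satisfies
$$\dot V_h=\sum_e\int_0^1w_{A_e}^\top L_e(h)\,w_{A_e}\,dx+\sum_j(w^+_{I_j})^\top L_j(h)\,w^+_{I_j}.\tag{2}$$

**Definition 2.2.** System (1) is *dissipative* if there are positive weights $h_a\in C^1([0,1])$ such that
$$L_e(h)(x)\prec0\quad\text{and}\quad L_j(h)\prec0\qquad\text{for all }e,\ j\text{ and }x\in[0,1].\tag{3}$$

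These are the usual conditions for a basic quadratic Lyapunov functional [4]. They do not involve $\theta$.

**Proposition 2.3.** *A dissipative system is delay-robustly stable at every profile.*

*Proof.* Let $\theta$ be any profile with $\|T\|_\infty\le\bar T$, and put $\tilde h_a=h_a\exp(-2\omega\varepsilon_aT_a)$. The matrices $L_e(\tilde h)+2\omega\operatorname{diag}(\theta_a\tilde h_a)$ and $L_j(\tilde h)$ differ from $L_e(h)$ and $L_j(h)$ by $O(\omega\bar T)$, uniformly in $x$ and $\theta$. For a small $\omega>0$ independent of $\theta$, (2) therefore gives $\dot V_{\tilde h}\le-2\omega V_{\tilde h}$. ∎

### 2.2 Structural assumptions

Remove a junction $j$ and its edges from the graph, and let $c_j$ be the number of connected pieces that remain. Each piece, together with the edges linking it to $j$, is a *branch* at $j$.

**Assumption 2.4.** Every junction satisfies
$$\min(|I_j|,|O_j|)\le2\qquad\text{or}\qquad|I_j|+|O_j|-c_j\le5.$$

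**Assumption 2.5.** Every edge satisfies $n_e\le5$.

Suppose that each edge carries one component in each direction, as in [5]. Then Assumption 2.5 is automatic, and Assumption 2.4 reads
$$2\deg(j)-c_j\le5.$$
Degrees up to three are always allowed. Degree four requires at least three branches, degree five requires five branches, and higher degrees are excluded. For larger subsystems, any chain of $2+1$ systems satisfies both assumptions. The middle junction of a chain of two $2+2$ systems does not, since $4+4-2=6$.

## 3. Covariance Representation

### 3.1 Dual system

**Definition 3.1.** A *covariance* is a family of real positive semidefinite matrices $X_j$, indexed by $I_j$, and of bounded measurable real positive semidefinite matrix functions $X_e$, indexed by $A_e$, not all zero, with the following properties. The diagonal entries $P_a=(X_e)_{aa}$ are Lipschitz, and
$$\varepsilon_aP_a'=2(M_eX_e)_{aa}\quad\text{a.e.}\qquad(a\in A_e),\tag{4}$$
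$$P_a(x_a^+)-(X_j)_{aa}\ge0\quad(a\in I_j),\qquad(S_jX_jS_j^\top)_{aa}-P_a(x_a^-)\ge0\quad(a\in O_j).\tag{5}$$

We call the left-hand sides in (5) the *slacks* at $j$. By the first inequality in (5), at least one $P_a$ is not identically zero.

**Lemma 3.2.** *(i) A dissipative system has no covariance. (ii) A system that is exponentially stable for some profile, but is not dissipative, has a covariance.*

*Proof.* (i) Let positive weights satisfy (3), and suppose that $X$ is a covariance. Then
$$\sum_e\int_0^1\operatorname{tr}\big(L_e(h)X_e\big)\,dx+\sum_j\operatorname{tr}\big(L_j(h)X_j\big)<0.$$
By (4), the first sum equals $\sum_a\int_0^1\varepsilon_a(h_aP_a)'$. The whole expression is thus the sum of all slacks, weighted by the positive numbers $h_a(x_a^\pm)$. This is a contradiction.

(ii) We first show that (3) has no solution $h$, even without a sign constraint. For such an $h$, the functional $V_h$ would be nonincreasing along classical solutions and would tend to zero. It would then be nonnegative on $C_c^\infty(0,1)^n$, which forces $h_a\ge0$ for all $a$. Adding a small positive constant to each $h_a$ would prove dissipativity.

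The range of the linear map $h\mapsto(L_e(h),L_j(h))$ therefore misses the open convex cone of negative definite families, in the space of symmetric matrices $L_j$ and continuous symmetric matrix functions $L_e$. By the Hahn–Banach and Riesz theorems, this range is annihilated by positive semidefinite matrices $X_j$ and matrix measures $\nu_e$, not all zero. For $a\in A_e\cap O_j\cap I_{j'}$ and every scalar $h\in C^1([0,1])$, this means
$$\varepsilon_a\int h'\,d\nu_{aa}+2\sum_{b\in A_e}\int hM_{ab}\,d\nu_{ab}+h(x_a^-)(S_jX_jS_j^\top)_{aa}-h(x_a^+)(X_{j'})_{aa}=0.\tag{6}$$

Taking $h(x)=\int_0^x\phi$ gives $|\int\phi\,d\nu_{aa}|\le R\|\phi\|_{L^1}$ for some $R$ and all continuous $\phi$. Hence $\nu_{aa}$ has a bounded density. Since $2|\nu_{ab}|\le\nu_{aa}+\nu_{bb}$, the measure $\nu_e$ has a bounded density $X_e$. Compactly supported $h$ in (6) give (4), so $P_a$ is Lipschitz. Integration by parts for general $h$ then gives (5), with zero slacks. ∎

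### 3.2 Rank reduction

The conditions of Definition 3.1 are homogeneous. Multiplying all the matrices of one branch at $j$ by a nonnegative number can therefore violate only the conditions at $j$. This gives one extra degree of freedom per branch.

**Lemma 3.3.** *Under Assumption 2.4, if a covariance exists, then there is one with $\operatorname{rank}X_j\le2$ for every $j$.*

*Proof.* Choose a covariance minimizing the integer $\sum_j\operatorname{rank}X_j+\#\{e:X_e\ne0\}$. Suppose that $\operatorname{rank}X_j\ge3$ for some $j$. Then $|I_j|\ge3$, and Assumption 2.4 leaves two cases.

*Case 1: $|O_j|\le2$.* Write $X_j=GG^\top$, and let $\Pi$ be the orthogonal projection onto the row space of $S_jG$. The matrix $X_j'=G\Pi G^\top$ has rank at most two, and satisfies $X_j'\preceq X_j$ and $S_jX_j'S_j^\top=S_jX_jS_j^\top$. Replacing $X_j$ by $X_j'$ contradicts minimality.

*Case 2: $|I_j|+|O_j|-c_j\le5$.* Call a branch at $j$ *active* if one of its matrices is nonzero. Let $c$ be the number of active branches, and $m$ the number of elements of $I_j\cup O_j$ in these branches. Each branch contains an element of $I_j\cup O_j$, so $m-c\le5$. Moreover $m\ge1$, by (5) and $X_j\ne0$.

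Replace $X_j$ by $X_j+tY$, where $Y$ is symmetric with range contained in that of $X_j$. Multiply all the matrices of the $l$-th active branch by $1+t\kappa_l$. The pairs $(Y,\kappa)$ form a space of dimension at least $6+c>m$. We impose $m$ homogeneous linear equations on them:

- all but one of the $m$ slacks at $j$ that belong to active branches are independent of $t$;
- $\operatorname{tr}Y+\sum_l\kappa_l=0$.

Take a nonzero solution, with its sign chosen so that the remaining slack is nondecreasing in $t$. By the last equation, either $Y$ has a negative eigenvalue or some $\kappa_l$ is negative. There is therefore a largest $t>0$ for which $X_j+tY\succeq0$ and all $1+t\kappa_l\ge0$.

For this $t$, (5) also holds for the elements $a\in I_j\cup O_j$ of inactive branches, for which $P_a=0$. If $a\in I_j$, then $(X_j)_{aa}=0$, so $Y_{aa}=0$. If $a\in O_j$, the inequality follows from $X_j+tY\succeq0$. The new family is nonzero, because $\operatorname{tr}(X_j+tY)+\sum_l(1+t\kappa_l)$ is a positive constant. It is thus a covariance. Either the rank at $j$ has dropped or an active branch has vanished, and no term of the minimized integer has increased. This contradicts minimality. ∎

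## 4. Design of a Perturbation of the Velocities

### 4.1 An averaged eigenvalue problem

A *correlation matrix* is a real positive semidefinite matrix with unit diagonal. Let $C(x)$ be measurable and block diagonal, with a correlation matrix $C_e(x)$ on each edge. Let $z=(z^-,z^+)\in\mathbb C^{2n}$ and $Z^\pm=\operatorname{diag}(z^\pm)$. Denoting the entrywise product by $\circ$, consider
$$\zeta\Theta^0y+\mathcal Ey'=(M\circ C)y,\qquad y^-=Z^-KZ^+y^+.\tag{7}$$

Let $\Phi(x,\zeta)$ be the fundamental matrix of the differential equation, with $\Phi(0,\zeta)=\mathrm{Id}$. Let $\Phi^\pm(\zeta)$ be the matrix whose row $a$ is row $a$ of $\Phi(x_a^\pm,\zeta)$. Problem (7) has a nonzero solution exactly when
$$\Delta(\zeta,z):=\det\big(\Phi^-(\zeta)-Z^-KZ^+\Phi^+(\zeta)\big)=0.$$
The function $\Delta$ is entire in $\zeta$. It is affine in each coordinate of $z$, since each coordinate multiplies a matrix of rank at most one.

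**Lemma 4.1.** *Suppose that there is a covariance with $\operatorname{rank}X_j\le2$ for all $j$. Then there exist $C$ and $z$, with all $|z_a^\pm|=1$, such that $\Delta(\cdot,z)$ is not identically zero and vanishes at some $\zeta_0$ with $\operatorname{Re}\zeta_0\ge0$.*

*Proof.* Put $r_a=\sqrt{P_a}$. For $a,b\in A_e$, set $C_{ab}=(X_e)_{ab}/(r_ar_b)$ where $r_ar_b>0$, and $C_{ab}=\delta_{ab}$ elsewhere. Each $C_e(x)$ is a correlation matrix.

By (4), $|P_a'|\le Rr_a$ for some $R$. The functions $\sqrt{P_a+\delta}$, $\delta>0$, are thus uniformly Lipschitz, and so $r_a$ is Lipschitz. Where $r_a>0$, dividing (4) by $2r_a$ gives $\varepsilon_ar_a'=((M\circ C)r)_a$. Both sides vanish almost everywhere on $\{r_a=0\}$. Hence $r\ne0$ solves the differential equation in (7) with $\zeta=0$.

As $\operatorname{rank}X_j\le2$, there is $\eta\in\mathbb C^n$ with $X_j=\operatorname{Re}(\eta_{I_j}\eta_{I_j}^*)$ for all $j$. Since $K$ is real, (5) reads
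$$|\eta_a|\le r_a(x_a^+),\qquad r_a(x_a^-)\le|(K\eta)_a|.$$
So $\eta=Z^+r^+$ and $r^-=Z^-K\eta$ for some $z$ in the closed unit polydisc. Thus $\Delta(0,z)=0$.

Next choose positive $C^1$ weights with $h_a(x_a^-)=1$ and $h_a(x_a^+)=1+\|K\|^2$. Multiplying row $a$ of (7) by $2h_a\bar y_a$, integrating and summing gives
$$2\operatorname{Re}\zeta\sum_a\int_0^1\theta_a^0h_a|y_a|^2+(1+\|K\|^2)|y^+|^2-|y^-|^2\le R'\|y\|_{L^2}^2,$$
with $R'$ independent of $\zeta$ and $z$. On the closed polydisc, $|y^-|\le\|K\||y^+|$. Hence, for a large real $\zeta_1$, the function $\Delta(\zeta_1,\cdot)$ has no zero there.

Finally, we move the coordinates of $z$ to the unit circle one at a time. Suppose that $\Delta(\zeta_0,z)=0$, with $\operatorname{Re}\zeta_0\ge0$ and $z$ in the closed polydisc. As a function of one coordinate $t$, write $\Delta=\alpha(\zeta)+t\beta(\zeta)$. Then $|\alpha(\zeta_0)|\le|\beta(\zeta_0)|$ and $|\alpha(\zeta_1)|>|\beta(\zeta_1)|$. At some point of the segment $[\zeta_0,\zeta_1]$ we have $|\alpha|=|\beta|$, and there $\Delta$ vanishes for some $t$ with $|t|=1$. After $2n$ such steps the lemma follows. ∎

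### 4.2 Realization at high frequency

We now show that (7) is a limit of true eigenvalue problems for (1). The first step is the only place where Assumption 2.5 is used.

**Lemma 4.2.** *Under Assumption 2.5, there are step functions $\xi^k:[0,1]\to\mathbb C^n$ with $|\xi_a^k|=1$ such that $\bar\xi_a^k\xi_b^k\to C_{ab}$ weakly-$*$ in $L^\infty$ whenever $a,b$ belong to the same edge.*

*Proof.* We work on one edge. An extreme point of the set of correlation matrices of size $n_e\le5$ has rank at most two [11]. Indeed, at rank three or more, the symmetric matrices supported on its range form a space of dimension at least six. One of them is nonzero with zero diagonal, and small multiples of it can be both added and subtracted.

An extreme point therefore has entries $\cos(\phi_a-\phi_b)$. It is the average of the two matrices $\bar\xi\xi^\top$ with $\xi=(\mathrm e^{\mathrm i\phi_a})_a$ and $\xi=(\mathrm e^{-\mathrm i\phi_a})_a$. So every correlation matrix of size $n_e$ is a finite convex combination of matrices $\bar\xi\xi^\top$ with $|\xi_a|=1$.

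Apply this to the mean of $C_e$ on each interval $[(l-1)/k,l/k]$, and subdivide that interval according to the convex weights. This defines $\xi^k$. The functions $\bar\xi_a^k\xi_b^k-C_{ab}$ are bounded by $2$ and have mean zero on each of these intervals, which gives the convergence. ∎

**Theorem 4.3.** *Under Assumptions 2.4 and 2.5, a system that is delay-robustly stable at some profile $\theta^0$ is dissipative.*

*Proof.* Suppose that it is not dissipative. Lemmas 3.2, 3.3 and 4.1 provide $C$, $z$ and $\zeta_0$, and Lemma 4.2 provides $\xi^k$.

Fix $k$. Take a partition $0=x_0<\dots<x_m=1$ of mesh at most $1/k$ on whose cells $\xi^k$ is constant. Choose $\Omega_k\ge k$ such that $\Omega_k\big(T_a^0(x_l)-T_a^0(x_{l-1})\big)>2\pi$ for all $a$ and $l$. We construct travel times $T_a^k$ for which the phases
$$\chi_a(x)=\chi_a(0)\exp\big(-\mathrm i\varepsilon_a\Omega_kT_a^k(x)\big)$$
are close to $\xi_a^k$ and satisfy
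$$\chi_a(x_a^-)=\bar z_a^-,\qquad\chi_a(x_a^+)=z_a^+.\tag{8}$$

One condition in (8) fixes $\chi_a(0)$. The other is met by a suitable value $T_a^k(1)\in[T_a^0(1),T_a^0(1)+2\pi/\Omega_k]$. By the choice of $\Omega_k$, there is $t_{a,l}\in\big(T_a^0(x_{l-1}),T_a^0(x_l)\big)$ such that $\chi_a(0)\exp(-\mathrm i\varepsilon_a\Omega_kt_{a,l})$ is the value of $\xi_a^k$ on the $l$-th cell. Let $T_a^k$ be a smooth function with positive derivative and with the chosen value at $1$, such that:

- $T_a^k(x_l)=T_a^0(x_l)$ for $0\le l<m$;
- $|T_a^k-t_{a,l}|\le1/(k\Omega_k)$ on all but a fraction $1/k$ of the $l$-th cell.

Then $\theta^k=(T^k)'$ is a profile, $\|T^k-T^0\|_\infty\to0$, and $\|\chi_a-\xi_a^k\|_{L^1}\le3/k$.

Substitute $w_a=\chi_ay_a$ in the equation $\mathcal A_{\theta^k}w=(\mathrm i\Omega_k+\zeta)w$. By (8), it becomes
$$\zeta\Theta^ky+\mathcal Ey'=\big(M\circ(\bar\chi\chi^\top)\big)y,\qquad y^-=Z^-KZ^+y^+.\tag{9}$$
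For $\zeta$ in a compact set, the coefficients of (9) are bounded in $L^1$, and their primitives converge uniformly to those of the coefficients of (7). By Proposition A.1, the characteristic determinants of (9) converge locally uniformly to $\Delta(\cdot,z)$. By Hurwitz's theorem, for large $k$ they have zeros $\zeta_k\to\zeta_0$.

Thus $\mathcal A_{\theta^k}$ has an eigenvalue whose real part tends to $\operatorname{Re}\zeta_0\ge0$. This contradicts Definition 2.1. ∎

## 5. Necessity of the Structural Assumptions

Our counterexamples have no weights satisfying (3), so their stability requires a separate argument.

**Lemma 5.1.** *Suppose that $-M$ is a constant orthogonal projection, possibly zero, and that $\|K\|\le1$. Suppose also that $y=\eta=0$ is the only solution in $\mathbb C^n\times\mathbb C^n$ of*
$$My=0,\qquad|y_a|=|\eta_a|=|(K\eta)_a|\quad\text{for all }a.\tag{10}$$
*Then (1) is delay-robustly stable at every profile.*

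*Proof.* Write $\|w\|_\theta^2=\sum_a\int_0^1\theta_a|w_a|^2$ and $\|w\|_\infty=\max_{a,x}|w_a(x)|$. Fix $\bar T$. We claim that there is an integer $k$ such that
$$\|w\|_\infty\le k\|(s-\mathcal A_\theta)w\|_\theta\tag{11}$$
for all profiles with $\|T\|_\infty\le\bar T$, all $s$ with $\operatorname{Re}s\ge-1/k$, and all complex $w$ in the domain.

Otherwise there are sequences $\theta,s,w$, whose index $k$ we omit, with $\|w\|_\infty=1$ and $\operatorname{Re}s\ge-1/k$, such that $F=(s-\mathcal A_\theta)w$ satisfies $\|F\|_\theta\le1/k$. Note that $\|w\|_\theta^2\le n\bar T$ and
$$\varepsilon_a(|w_a|^2)'=2\operatorname{Re}\big(\bar w_a(\theta_aF_a+(Mw)_a)\big)-2(\operatorname{Re}s)\theta_a|w_a|^2.\tag{12}$$
Integrating and summing over $a$ yields
$$\big(|w^+|^2-|Kw^+|^2\big)+2\|Mw\|_{L^2}^2+2(\operatorname{Re}s)\|w\|_\theta^2=2\operatorname{Re}\langle F,w\rangle_\theta\to0.$$
The first two terms are nonnegative, and the third is at least $-2n\bar T/k$. All three therefore tend to zero. By (12), $(|w_a|^2)'\to0$ in $L^1$. Along a subsequence, each $|w_a|$ converges uniformly to a constant, and the largest of these constants is $1$.

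Choose points $x_k$ with $Mw(x_k)\to0$. Along a further subsequence, $w(x_k)\to y$ and $w^+\to\eta$. Since $w^-=Kw^+$, the pair $(y,\eta)$ is a nonzero solution of (10). This contradiction proves (11).

As $\mathcal A_\theta$ has compact resolvent, (11) shows that the resolvent exists and is bounded on $\operatorname{Re}s\ge-1/k$. On a Hilbert space, such a bound implies that the semigroup is $O(\mathrm e^{-t/k})$, by the Gearhart–Prüss theorem [15]. The rate $1/k$ is the same for all profiles with $\|T\|_\infty\le\bar T$. ∎

Call a family of unit vectors $g_a\in\mathbb R^3$ *complete* if the matrices $g_ag_a^\top$ span the symmetric $3\times3$ matrices. An example consists of the three coordinate vectors and their three normalized pairwise sums. For a complete family and $v\in\mathbb C^3$,
$$|g_a^\top v|^2=\kappa\ \text{ for all }a\quad\Longrightarrow\quad\kappa=0.\tag{13}$$
Indeed, $\operatorname{Re}(vv^*)-\kappa\,\mathrm{Id}$ is orthogonal to every $g_ag_a^\top$, hence vanishes, while $\operatorname{Re}(vv^*)$ has rank at most two.

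**Theorem 5.2.** *If Assumption 2.4 or Assumption 2.5 fails, there are real constant couplings for which (1) is delay-robustly stable at every profile but is not dissipative. If Assumption 2.4 fails, one can take $M=0$.*

*Proof.* A *circulation* is a vector $f\in\mathbb R^n$ with $\sum_{a\in I_j}f_a=\sum_{a\in O_j}f_a$ for all $j$. By strong connectivity, every component lies on a directed cycle. Summing such cycles gives a circulation with positive entries. Given a positive circulation, we make the *default choices*
$$M_e=0,\quad X_e=\operatorname{diag}(f_a)_{a\in A_e},\quad S_j=\frac{\sqrt{f_{O_j}}\,\sqrt{f_{I_j}}^{\,\top}}{\sum_{a\in I_j}f_a},\quad X_j=\sqrt{f_{I_j}}\,\sqrt{f_{I_j}}^{\,\top},$$
with entrywise square roots. Each $S_j$ is a contraction, and $X$ is a covariance with $P_a=f_a$ and zero slacks. We will modify one edge or one junction while keeping these properties. By Lemma 3.2(i), the resulting system is not dissipative. By Lemma 5.1, it then suffices to rule out nonzero solutions of (10).

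Let $(y,\eta)$ solve (10), and put $\kappa_a=|\eta_a|^2/f_a$. Since $|K\eta|=|\eta|$ and all blocks are contractions,
$$|S_j\eta_{I_j}|=|\eta_{I_j}|\quad\text{for every }j.\tag{14}$$
At a default junction, (14) forces $\eta_{I_j}$ to be a multiple of $\sqrt{f_{I_j}}$. Then $S_j\eta_{I_j}$ is the same multiple of $\sqrt{f_{O_j}}$. Hence $\kappa_a$ is constant on $I_j\cup O_j$ at every default junction.

*Case 1: an edge has $n_e\ge6$.* Choose a complete family $(g_a)_{a\in A_e}$, and let $G$ have rows $\sqrt{f_a}\,g_a^\top$. Take $X_e=GG^\top$, and let $-M_e$ be the orthogonal projection onto $(\operatorname{range}G)^\perp$. Then $M_eX_e=0$, so (4) still holds. All junctions are default, so $\kappa_a$ takes a single value $\kappa$ on the network. From $My=0$ we get $y_{A_e}=Gv$ with $v\in\mathbb C^3$. Thus $|g_a^\top v|^2=\kappa$ on $A_e$, and (13) gives $\kappa=0$.

*Case 2: a junction $j$ violates Assumption 2.4.* Put $p=|I_j|$, $q=|O_j|$ and $c=c_j$, so that $p,q\ge3$ and $m:=p+q-c+1\ge7$. Let $B_1,\dots,B_c$ be the sets of components of the branches at $j$. Summing the conservation law over the junctions of a branch shows that every circulation satisfies
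$$\sum_{a\in I_j\cap B_l}f_a=\sum_{a\in O_j\cap B_l}f_a\qquad(1\le l\le c).\tag{15}$$
In particular, each $B_l$ meets both $I_j$ and $O_j$. Conversely, any real values on $I_j\cup O_j$ satisfying (15) extend to a circulation. This is because, on a connected graph, every function on the vertices with zero sum is the divergence of a real flow.

For $1\le l<c$, pair an element $a_l\in I_j\cap B_l$ with an element $b_{l+1}\in O_j\cap B_{l+1}$. These pairs and the remaining singletons partition $I_j\cup O_j$ into $m$ classes. For a class $\mathcal C$, set
$$\gamma_{\mathcal C}(f)=\sum_{a\in\mathcal C\cap I_j}f_a-\sum_{a\in\mathcal C\cap O_j}f_a.$$
The linear map $f\mapsto\gamma(f)$ sends the circulations onto the hyperplane $\{\sum_{\mathcal C}\gamma_{\mathcal C}=0\}$. To see this, start from $\gamma$, which prescribes $f$ on the singletons. Equation (15) for $B_1$ determines $f_{a_1}$, the first pair determines $f_{b_2}$, equation (15) for $B_2$ determines $f_{a_2}$, and so on. The last equation in (15) holds because $\gamma$ has zero sum. Consequently, the image of the positive circulations is open in this hyperplane.

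By (15), a positive circulation can be multiplied by a different positive constant on each branch. This lets us give each of the $c-1$ pairs either strict sign. The number of positive entries of $\gamma(f)$ can thus be any integer between $p-c+1=m-q$ and $p$, the other entries being negative. Since $p,q\ge3$ and $m\ge7$, we can choose this number in $[3,m-3]$.

By Proposition B.1 and the openness just proved, there are a positive circulation $f$ and a complete family $(g_{\mathcal C})$ with $\sum_{\mathcal C}\gamma_{\mathcal C}(f)g_{\mathcal C}g_{\mathcal C}^\top=0$. We use this $f$ for the default choices. Put $g_a=g_{\mathcal C}$ for $a\in\mathcal C$. Let $G_I$ and $G_O$ have rows $\sqrt{f_a}\,g_a^\top$, for $a\in I_j$ and $a\in O_j$ respectively. Then
$$G_I^\top G_I=G_O^\top G_O=:Q.$$
A vector in $\ker Q$ is orthogonal to every $g_a$, so $Q$ is invertible. Take
$$S_j=G_OQ^{-1}G_I^\top,\qquad X_j=G_IG_I^\top.$$
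Then $S_jX_jS_j^\top=G_OG_O^\top$, so the slacks remain zero. Moreover, $S_j^\top S_j$ is the orthogonal projection onto the range of $G_I$.

By (14), $\eta_{I_j}=G_Iv$ for some $v\in\mathbb C^3$, and then $S_j\eta_{I_j}=G_Ov$. Hence $\kappa_a=|g_a^\top v|^2$ on $I_j\cup O_j$. All other junctions are default, so $\kappa_a$ is constant on each branch. Since $g_{a_l}=g_{b_{l+1}}$, these constants are equal. By (13), they vanish. ∎

Proposition 2.3 and Theorems 4.3 and 5.2 together give the main result.

**Theorem 5.3.** *Fix a strongly connected network without self-loops and a profile $\theta^0$. The following statements are equivalent.*

1. *For all real continuous in-domain couplings $M_e$ and all real junction matrices $S_j$, system (1) is delay-robustly stable at $\theta^0$ if and only if it is dissipative.*
2. *Assumptions 2.4 and 2.5 hold.*

**Corollary 5.4.** *On such a network, $\hat\rho_0(K)=\hat\rho_2(K)$ for all real junction matrices if and only if Assumption 2.4 holds.*

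*Proof.* Take $M=0$, and replace each edge by $n_e$ parallel edges with one component each. This leaves $K$, $I_j$, $O_j$ and $c_j$ unchanged, and Assumption 2.5 now holds. By the method of characteristics, (1) is equivalent to
$$w_a^-(t)=\sum_bK_{ab}\,w_b^-\big(t-T_b(1)\big).\tag{16}$$

Silkowski's theorem ([12, Chapter 9, Theorem 6.1]; see also [10]) states that (16) is exponentially stable for all delays if $\hat\rho_0(K)<1$. It also states that this condition is necessary when the delays are rationally independent. Delay-robust stability therefore implies $\hat\rho_0(K)<1$. For the converse, with a uniform rate, apply the theorem to $\mathrm e^{\omega t}w^-(t)$, whose matrix $K\operatorname{diag}(\mathrm e^{\omega T_b(1)})$ is close to $K$ for small $\omega$.

Dissipativity is equivalent to $\hat\rho_2(K)<1$. Indeed, with $H^\pm=\operatorname{diag}(h_a(x_a^\pm))$, condition (3) says that each weight has a negative derivative in its direction of travel and that $K^\top H^-K\prec H^+$. Such weights exist exactly when $K^\top HK\prec H$ for some positive diagonal $H$.

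The result now follows from Theorems 5.2 and 5.3, since $\hat\rho_0$ and $\hat\rho_2$ are positively homogeneous. ∎

**Remark 5.5.** On a star of $2\times2$ systems with central matrix $S$ and unit reflections at the leaves, $\hat\rho_0(K)^2=\hat\rho_0(S)$ and $\hat\rho_2(K)^2=\hat\rho_2(S)$. Assumption 2.4 says that the star has at most five edges, which is the threshold of [9].

## 6. Application to a Chain

Consider the open-loop system of [5], with any number $N$ of subsystems:
$$\begin{aligned}\partial_tu_i+\lambda_i\partial_xu_i&=\sigma_i^+(x)v_i,&u_i(t,0)&=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\ \partial_tv_i-\mu_i\partial_xv_i&=\sigma_i^-(x)u_i,&v_i(t,1)&=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0).\end{aligned}\tag{17}$$
Here $\lambda_i,\mu_i>0$, the couplings are real, the $\sigma_i^\pm$ are continuous, and $q_{10}=\rho_{N,N+1}=0$. This is system (1) with profile $(1/\lambda_i,1/\mu_i)$. The couplings per unit length are $\sigma_i^+/\lambda_i$ and $\sigma_i^-/\mu_i$.

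For $r\ge0$ with $|\rho_{ii}|r<1$, define
$$\psi_i(r)=\max_{-r\le t\le r}\left|q_{i+1,i+1}+\frac{q_{i+1,i}\,\rho_{i,i+1}\,t}{1-\rho_{ii}t}\right|.$$
The maximum is attained at $t=\pm r$, and $\psi_i$ is continuous and nondecreasing. Consider the recursion
$$\varphi_1(0)=|q_{11}|,\qquad\varphi_i'=\left|\frac{\sigma_i^+}{\lambda_i}+\frac{\sigma_i^-}{\mu_i}\varphi_i^2\right|,\qquad\varphi_{i+1}(0)=\psi_i\big(\varphi_i(1)\big).\tag{18}$$
The differential equation is the one found by Bastin and Coron [3] for a single subsystem.

**Theorem 6.1.** *The following statements are equivalent.*

1. *The chain (17) is delay-robustly stable in the sense of Definition 2.1.*
2. *The chain is dissipative.*
3. *Successively for $i=1,\dots,N$, the solution $\varphi_i$ of (18) exists on $[0,1]$ and satisfies $|\rho_{ii}|\varphi_i(1)<1$.*

*Proof.* The first two statements are equivalent by Theorem 5.3. For the third, write arbitrary positive weights of $u_i$ and $v_i$ as $k_i/\phi_i$ and $k_i\phi_i$, with $k_i,\phi_i>0$. Computing the diagonal and the determinant of $L_e$ shows that $L_e\prec0$ is equivalent to
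$$\phi_i'>\left[\Big(\frac{\sigma_i^+}{\lambda_i}+\frac{\sigma_i^-}{\mu_i}\phi_i^2\Big)^2+\Big(\frac{\phi_ik_i'}{k_i}\Big)^2\right]^{1/2}.$$
The conditions at the ends of the chain are $\phi_1(0)>|q_{11}|$ and $|\rho_{NN}|\phi_N(1)<1$.

At the junction between subsystems $i$ and $i+1$, let $(u,v)$ be the incoming values. The outgoing values are $\tilde v=\rho_{ii}u+\rho_{i,i+1}v$ and $\tilde u=q_{i+1,i}u+q_{i+1,i+1}v$. The quadratic form of $-L_j$ is
$$\frac{k_i(1)}{\phi_i(1)}\big(u^2-\phi_i(1)^2\tilde v^2\big)+\frac{k_{i+1}(0)}{\phi_{i+1}(0)}\big(\phi_{i+1}(0)^2v^2-\tilde u^2\big).$$
By Yuan's lemma [17], two real quadratic forms have a positive definite combination with positive coefficients exactly when no nonzero vector makes both nonpositive. The first form is nonpositive exactly when $u=t\tilde v$ for some $|t|\le\phi_i(1)$. Taking $v=0$ and then $v=1$, we find that a suitable ratio $k_{i+1}(0)/k_i(1)$ exists exactly when
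$$|\rho_{ii}|\phi_i(1)<1\qquad\text{and}\qquad\phi_{i+1}(0)>\psi_i(\phi_i(1)).$$

Dissipativity is therefore equivalent to the existence of positive $C^1$ functions $\phi_i$ with $|\rho_{ii}|\phi_i(1)<1$ that satisfy (18) with "$>$" in place of each "$=$". Indeed, given such functions, constants $k_i$ can be chosen one after the other.

If such $\phi_i$ exist, scalar comparison and the monotonicity of $\psi_i$ give $0\le\varphi_i<\phi_i$ successively, which proves statement 3. Conversely, assume statement 3 and add a small positive constant to every right-hand side of (18). By continuous dependence, the resulting solutions are suitable functions $\phi_i$. ∎

We can now settle the implication stated in [5], reading "dissipative" as in Definition 2.2. Let $\tau_i=1/\lambda_i+1/\mu_i$.

**Corollary 6.2.** *Suppose that all $\sigma_i^\pm$ vanish. If $\tau_1,\dots,\tau_N$ are rationally independent, then (17) is exponentially stable if and only if it is dissipative. Without rational independence, this can fail for $N=3$.*

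*Proof.* Dissipativity implies stability by Proposition 2.3. For the converse, recall that (16) is exponentially stable exactly when the zeros of $\det\big(\mathrm{Id}-K\operatorname{diag}(\mathrm e^{-sT_b(1)})\big)$ lie in a half-plane $\operatorname{Re}s\le-\delta<0$ [12, Chapter 9, Theorem 3.5]. This determinant expands over families of disjoint directed cycles of components. In a chain, a cycle contains $u_i$ if and only if it contains $v_i$. The determinant thus depends on the delays only through the $\tau_i$.

We may therefore split the $\tau_i$ into $2N$ rationally independent delays without affecting stability. Silkowski's theorem gives $\hat\rho_0(K)<1$, and Corollary 5.4 gives dissipativity.

For the last claim, take $\tau_1=\tau_2$ and
$$q_{11}=q_{21}=q_{32}=\rho_{11}=\rho_{22}=1,\qquad\rho_{12}=q_{22}=-1,\qquad\rho_{23}=\rho_{33}=q_{33}=0.$$
The vector $(v_1(t,1),u_2(t,0))$ is obtained from its value at $t-\tau_1$ by the nilpotent matrix $\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$. All solutions vanish in finite time. However, $|\rho_{11}|\varphi_1(1)=1$, so the chain is not dissipative by Theorem 6.1. ∎

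## 7. Conclusion

We have characterized the strongly connected networks without self-loops on which, for all real couplings, diagonal quadratic Lyapunov functionals capture delay-robust stability exactly. They include the chain of [5] and its extensions to any length. On all other such networks there are delay-robustly stable systems that are not dissipative.

The velocities built in Section 4 have travel times close to the nominal ones, but they oscillate strongly. When $M\ne0$, our converse theorem therefore does not cover robustness under perturbations that are pointwise small in the velocities. Finding the Lyapunov functionals that correspond to this weaker requirement is a natural next question.

## Appendix A. Convergence of fundamental matrices

The following estimate is classical.

**Proposition A.1.** *Let $B$ and $\tilde B$ be matrix functions on $[0,1]$ with $L^1$ norms at most $R$, and put $D(x)=\int_0^x(\tilde B-B)$. The solutions of $\Phi'=B\Phi$ and $\tilde\Phi'=\tilde B\tilde\Phi$ with $\Phi(0)=\tilde\Phi(0)=\mathrm{Id}$ satisfy*
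$$\|\tilde\Phi-\Phi\|_\infty\le(1+R)\mathrm e^{2R}\|D\|_\infty.$$

*Proof.* Integration by parts gives
$$(\tilde\Phi-\Phi)(x)=\int_0^x\tilde B(\tilde\Phi-\Phi)+D(x)\Phi(x)-\int_0^xDB\Phi.$$
Since $\|\Phi\|_\infty\le\mathrm e^R$, the last two terms together have norm at most $(1+R)\mathrm e^R\|D\|_\infty$. Gronwall's lemma concludes the proof. ∎

## Appendix B. Complete families with a prescribed relation

**Proposition B.1.** *Let $m\ge7$. Let $\gamma\in\mathbb R^m$ have zero sum, no zero entry, and at least three entries of each sign. Arbitrarily close to $\gamma$, there is a vector $\gamma'$ with zero sum for which some complete family $g_1,\dots,g_m$ satisfies $\sum_l\gamma_l'g_lg_l^\top=0$.*

*Proof.* Let $m_+$ and $m_-$ be the numbers of positive and negative entries. Changing the sign of $\gamma$ if necessary, assume $m_+\ge3$ and $m_-\ge4$. Let $\mathcal S$ be the real-analytic manifold of pairs $(U,W)\in\mathbb R^{m_+\times3}\times\mathbb R^{m_-\times3}$ with $U^\top U=W^\top W=\mathrm{Id}$. Denote their rows by $u_l^\top$, those of $U$ corresponding to $\gamma_l>0$.

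Call a pair *good* if the matrices $u_lu_l^\top$ span the symmetric matrices. This is the nonvanishing of a polynomial, namely a sum of squares of $6\times6$ minors. A good pair is given by
$$U=\mathrm{Id}_3,\qquad W=\frac12\begin{pmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix},$$
both padded with zero rows. Indeed, the rows of $U$ give all diagonal matrices, and the off-diagonal parts given by the rows of $W$ span a space of dimension three.

If $m_+\ge4$, then $\mathcal S$ is connected. If $m_+=3$, it has two connected components, exchanged by changing the sign of a row of $U$, and this operation preserves goodness. By analyticity, good pairs are dense in $\mathcal S$.

Let $\Gamma$ be the sum of the positive entries of $\gamma$. There is a pair in $\mathcal S$ whose first columns have entries $\sqrt{|\gamma_l|/\Gamma}$. Take a good pair close to it. For a small $t>0$, set
$$Y=\operatorname{diag}(\Gamma,t,t),\qquad\gamma_l'=\operatorname{sign}(\gamma_l)\,u_l^\top Yu_l,\qquad g_l=\frac{Y^{1/2}u_l}{\sqrt{|\gamma_l'|}}.$$
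Then $\gamma'$ is as close to $\gamma$ as desired. The $g_l$ are unit vectors, and they form a complete family because $Y$ is invertible. Finally,
$$\sum_l\gamma_l'g_lg_l^\top=Y^{1/2}(U^\top U-W^\top W)Y^{1/2}=0,$$
and taking the trace gives $\sum_l\gamma_l'=0$. ∎
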